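\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\innp}[1]{\langle #1\rangle}
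\newcommand{\Compl}{\mathrm{Compl}_{\mathrm{HP}}}
\newcommand{\Sch}{\mathrm{Sch}}

\title{A Short Proof of Lower Bounds for\\ Parallel and Randomized Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the question of whether many simultaneous oracle queries can reduce the number of rounds needed to minimize a convex function. Diakonikolas and Guzm\'an proved that over high-dimensional $\ell_p$ and Schatten balls they cannot, except possibly by a logarithmic factor. We give an elementary proof of their theorem in which one explicit objective handles the nonsmooth, weakly smooth, and smooth cases together. The objective is a nested, one-sided maximum. Its smoothness in any norm follows from the chain rule, so no smoothing operator is needed. The only probabilistic tools are Hoeffding's inequality and a union bound. The proof also removes the logarithmic factor and weakens the requirement on the dimension.
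\end{abstract}

\section{Introduction}

Most methods for convex optimization alternate between choosing a point and reading local information about the objective at that point, such as its value and gradient. On a parallel machine many points can be examined at once, and the running time is governed by the number of adaptive rounds. It is then natural to ask:
\begin{center}
\emph{Do polynomially many queries per round allow fewer rounds than a single query per round?}
\end{center}
Nemirovski~\cite{Nem94} first studied this question over the $\ell_\infty$ ball. Diakonikolas and Guzm\'an~\cite{DG} gave a negative answer in high dimension, for randomized algorithms and a wide range of norms and degrees of smoothness. Their proof builds a nonsmooth instance, passes it through a smoothing operator that depends on the geometry of the space, and analyzes the resulting regimes separately. We show that a smooth hard instance can be written down directly and analyzed once for all of these regimes.

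\subsection{Our Results}

We write $d$ for the dimension, $\eps$ for the accuracy, and $K$ for the number of queries per round. The parameter $\kappa\in[0,1]$ is the H\"older exponent of the gradient: $\kappa=0$ is the nonsmooth case and $\kappa=1$ the smooth one.

\begin{mainthm}
(Informal) Fix $1<p\le\infty$ and $0\le\kappa\le1$ with $(p,\kappa)\ne(\infty,0)$, and let $d\ge\mathrm{poly}(1/\eps,\ln K)$. Consider convex objectives with $\kappa$-H\"older gradient over the unit ball of $\ell_p^d$ or $\Sch_p^d$. Every randomized algorithm that makes $K$ local oracle queries per round needs, up to a constant factor, as many rounds to find an $\eps$-solution as the best sequential method.
\end{mainthm}

The precise statement is Theorem~\ref{thm:lp}, and Table~\ref{tab} lists the rates. The bounds hold for any feasible set containing the unit ball, including the whole space.

This contains all three cases of the Main Theorem of~\cite{DG}: nonsmooth for $1<p<\infty$, and smooth or weakly smooth for $2\le p\le\infty$. It implies their quantitative forms with the same constants (Appendix~\ref{app:constants}). It also removes the loss of a power of $\min\{p,\ln d\}$, and covers smooth and weakly smooth objectives for $1<p<2$. The abstract theorem behind the results of~\cite{DG} is not needed here, but Appendix~\ref{app:abstract} gives a short proof of it as well.

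\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Function class & $1<p\le2$ & $2\le p<\infty$ & $p=\infty$\\ \hline
$\kappa=0$ & $\Omega(\eps^{-2})$ & $\Omega(\eps^{-p})$ & $\Omega\big((d/\ln(dK/\gamma))^{1/3}\big)$ $(\ast)$\\ \hline
$0<\kappa<1$ & $\Omega(\eps^{-2/(1+3\kappa)})$ & $\Omega(\eps^{-p/(1+\kappa(1+p))})$ & $\Omega(\eps^{-1/\kappa})$\\ \hline
$\kappa=1$ & $\Omega(\eps^{-1/2})$ & $\Omega(\eps^{-p/(p+2)})$ & $\Omega(\eps^{-1})$\\ \hline
\end{tabular}
\caption{\small Rounds needed to succeed with probability $\gamma$ in $\ell_p^d$ or $\Sch_p^d$. Entry $(\ast)$ holds for all $\eps\le1/4$. The others require $d\ge\mathrm{poly}(1/\eps,\ln(K/\gamma))$.}\label{tab}
\end{table}

\subsection{Overview of the Techniques}

As in~\cite{Nem94,DG}, we start from random linear forms $\innp{\bz^1,\cdot},\dots,\innp{\bz^M,\cdot}$ with decreasing offsets. Earlier forms mask later ones, so each round exposes at most one new vector, while a good solution must correlate with the last vector.

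\paragraph{Main Idea for Smoothness.}
Smoothing a maximum of $M$ terms uniformly well costs a factor $\ln M$ in $\ell_\infty$ (see~\cite{SG}), and the smoothing must also be local for the masking to survive. Our observation is that less is needed. Masking has to work in one direction only. Moreover, each term may contribute its own approximation error, because the offsets already add up over the $M$ terms. We therefore combine the terms two at a time, by a smooth operation that returns its left argument exactly whenever that argument is the larger. The curvature created at each step is at most proportional to the weight given to the left argument. These weights sum to at most one, so curvature does not accumulate.

\paragraph{Main Ideas for the Geometry.}
We let the offsets grow with $\bx$ at the same rate as the fluctuations of $\innp{\bz^i,\bx}$. Distant queries then need no separate treatment. We also place the vectors $\bz^i$ in fixed, mutually orthogonal subspaces, so that a multiple of their sum is an exact minimizer. For $p\ge2$ these are the disjointly supported vectors of~\cite{DG}. For $p<2$ a change of basis suffices, and it replaces the minimax duality, Khintchine and Bernstein inequalities, and net argument used there.

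\subsection{Related Work}

\noindent{\bf Sequential Lower Bounds.}
The oracle model and the classical nonsmooth bounds are due to Nemirovski and Yudin~\cite{NY}. Guzm\'an and Nemirovski~\cite{GN} treated smooth non-Euclidean problems by infimal convolution, losing a logarithmic factor at $p=\infty$. Theirs is the smoothing used in~\cite{DG}.

\smallskip\noindent{\bf Parallel Lower Bounds.}
Euclidean bounds appear in~\cite{BS,WWSMS}. Bubeck et al.~\cite{BJLLS} reach lower dimensions in the nonsmooth Euclidean case using a wall function, which Nie, Shyam, and Bullins~\cite{NSB} adapt to subsets of $\ell_p$ balls. Besides~\cite{DG}, two works are closest to ours. Contreras, Guzm\'an, and Mart\'inez-Rubio~\cite{CGM}, building on Garg et al.~\cite{GKNS}, apply randomized smoothing to a maximum of softmax functions. Their bounds lose logarithmic factors, but also cover $p=1$ and higher-order smoothness. Dorn~\cite[Proposition~3.1]{Dorn} gives an explicit instance with no logarithmic loss, made of a chain of coordinate differences, a cutoff, and a penalty that restores convexity. That construction is Euclidean, and for $p=2$ our dimension requirement has the same order as his.

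\smallskip\noindent{\bf Sources of the Tools.}
The simulation argument of Lemma~\ref{lem:sim} is standard; versions of it appear in~\cite{BJLLS,GKNS,Dorn}. Orthogonal bases with uniformly small entries are a classical device for $p<2$. Thresholds that grow with the query are implicit in the soft projection of~\cite{CDHS}. Symmetric smooth maxima of two arguments are used in convex approximation~\cite{Aza} and, by Bai~\cite{Bai}, in oracle lower bounds. We have not found the nested one-sided maximum, or its curvature bound (Lemma~\ref{lem:curv}), in earlier work.

\subsection{Notation and Preliminaries}

\paragraph{Spaces and Functions.}
Let $(\E,\|\cdot\|)$ be a finite-dimensional normed space with unit ball $\B$ and dual norm $\|\cdot\|_*$. We write $[M]=\{1,\dots,M\}$, $s_+=\max\{s,0\}$, and $p^*=p/(p-1)$. The space $\Sch_p^d$ consists of the $d\times d$ matrices, normed by the $\ell_p$ norm of their singular values. A \emph{Euclidean seminorm} is a function $\bx\mapsto\|A\bx\|_2$ with $A$ linear. For $\kappa\in[0,1]$, the class $\F^\kappa_\E(\mu)$ consists of the convex $f:\E\to\RR$ with
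\[
\|\nabla f(\bx)-\nabla f(\by)\|_*\le\mu\|\bx-\by\|^\kappa\qquad(\forall\bx,\by\in\E).
\]
For $\kappa=0$ the condition is imposed on subgradients, and it holds for all $\mu/2$-Lipschitz convex functions.

\paragraph{Oracles and Algorithms.}
We minimize $f$ over a closed convex set $\X$. An \emph{$\eps$-solution} is a point $\bx\in\X$ with $f(\bx)\le\inf_\X f+\eps$. We fix an arbitrary \emph{local} oracle, that is, one that gives the same answer at $\bx$ for any two functions that agree near $\bx$. In each round, a \emph{$K$-parallel algorithm} queries $K$ points of $\X$, chosen as a measurable function of the earlier answers. We extend its rules arbitrarily to histories that no objective produces.

\paragraph{Notion of Complexity.}
Let $T(A,f,\eps)$ be the first round in which algorithm $A$ queries an $\eps$-solution. Following~\cite{DG}, set
\[
\Compl^\gamma(\F,\X,K,\eps)=\sup_{\mathcal D}\,\inf_A\,\inf\{t:\ \prob_{f\sim\mathcal D}[T(A,f,\eps)\le t]\ge\gamma\},
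\]
where $\mathcal D$ ranges over distributions on $\F$ and $A$ over deterministic $K$-parallel algorithms. To show that this exceeds $M$, we give a distribution on which every such $A$ succeeds within $M$ rounds with probability less than $\gamma$. Conditioning on the random seed gives the same conclusion for randomized algorithms.

\paragraph{Additional Background.}
We use Hoeffding's inequality~\cite{Hoe} in the following form: if $\br$ is uniform on $\{\pm1\}^L$, $\by\in\RR^L$, and $\tau>0$, then $\prob[|\innp{\br,\by}|>\tau\|\by\|_2]\le2e^{-\tau^2/2}$.

\subsection{Organization of the Paper}
Section~\ref{sec:general} states a bound for arbitrary norms and constructs the hard instance, which is analyzed in Appendix~\ref{app:proof}. Section~\ref{sec:lp} deduces the Main Theorem, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:recover} recovers the exact statements of~\cite{DG} and is not used elsewhere.

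\section{General Complexity Bound}\label{sec:general}

The hard instance is built from the following operation.

\begin{definition}
For $\eta>0$, the \emph{one-sided maximum} of $a,b\in\RR$ is
\[
a\oplus b=a+\varphi(b-a),\qquad\text{where }\ \varphi(s)=s_+-\eta\arctan(s_+/\eta).
\]
Repeated operations are nested to the right: $a\oplus b\oplus c=a\oplus(b\oplus c)$.
\end{definition}

Since $0\le\arctan u\le\min\{u,2\}$ for $u\ge0$, we have
\begin{equation}\label{eq:sandwich}
\max\{a,\,b-2\eta\}\le a\oplus b\le\max\{a,b\}.
\end{equation}
In particular, $a_t\oplus\dots\oplus a_M=a_t$ whenever $a_t$ is the largest of these terms.

The next theorem makes no smoothness assumption on the norm.

\begin{theorem}\label{thm:general}
Let $\X\supseteq\B$, let $M,K\ge1$ be integers, and let $\gamma\in(0,1)$ and $h\in(0,1]$. Suppose that independent random vectors $\bz^1,\dots,\bz^M$ and deterministic Euclidean seminorms $\sigma_1,\dots,\sigma_M$ satisfy:
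\begin{enumerate}
\itemsep0em
\item[(a)] for every outcome, $\max_i\|\bz^i\|_*\le1$ and some $\bx^*\in\B$ has $\max_i\innp{\bz^i,\bx^*}\le-h$;
\item[(b)] $\prob[|\innp{\bz^i,\bx}|>\sigma_i(\bx)]<\gamma/(KM^2)$ for all $i\in[M]$ and $\bx\in\E$;
\item[(c)] $\sum_i\sigma_i(\bx)\le h\|\bx\|/16$ for all $\bx\in\E$.
\end{enumerate}
Then, for all $\kappa\in[0,1]$ and $0<\eps\le\frac h4\big(\frac{h}{40M}\big)^\kappa$,
\[
\Compl^\gamma(\F^\kappa_\E(1),\X,K,\eps)>M.
\]
\end{theorem}

\begin{remark}
The hard objectives are $1/2$-Lipschitz, and they attain their minimum over all of $\E$ at $\bx^*\in\B$. For $\X=\E$ the theorem therefore concerns unconstrained problems with a solution within distance one of the origin.
\end{remark}

To construct the instance, set $\eta=h/(16M)$ and $w_i(\bx)=\sqrt{\eta^2+\sigma_i(\bx)^2}$. For $i,t\in[M]$, define
\begin{equation}\label{eq:instance}
a_0=-\frac{3h}4,\qquad a_i(\bx)=\innp{\bz^i,\bx}+w_i(\bx)+2\sum_{j=i+1}^Mw_j(\bx),\qquad f_t=a_0\oplus a_1\oplus\dots\oplus a_t.
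\end{equation}
The objective is $f_M/\mu$, where $\mu=\frac52(40M/h)^\kappa$. Note that $f_t$ depends only on $\bz^1,\dots,\bz^t$.

Call a point $\bx$ \emph{$t$-blind} if
\begin{equation}\label{eq:blind}
|\innp{\bz^i,\bx}|<w_i(\bx)\qquad\text{for all }i\ge t.
\end{equation}
The proof has three parts: (i) the functions $f_t/\mu$ belong to $\F_\E^\kappa(1)$; (ii) $f_M$ has minimum value $-3h/4$; and (iii) with probability greater than $1-\gamma$, for each $t\in[M]$ the queries of round $t$ are $t$-blind, which keeps their $f_M$-values above $-h/8$. These steps are carried out in Appendix~\ref{app:proof}.

\section{Lower Bounds over $\ell_p$ and Schatten Balls}\label{sec:lp}

All the entries of Table~\ref{tab} come from a single application of Theorem~\ref{thm:general}.

\begin{theorem}\label{thm:lp}
Let $1<p\le\infty$, let $\E$ be $\ell_p^d$ or $\Sch_p^d$, and let $\X\supseteq\B$. Let $\kappa\in[0,1]$, $\gamma\in(0,1)$, and let $M,K\ge1$ be integers. Put $q=\max\{2,p^*\}$. Put $h=M^{-1/p}$ if $p\ge2$, and $h=(2M)^{-1/2}$ if $p<2$. If
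\begin{equation}\label{eq:conditions}
0<\eps\le\frac h4\Big(\frac h{40M}\Big)^\kappa\qquad\text{and}\qquad d^{2/q}\ge2^{11}M^3\ln(2MK/\gamma),
\end{equation}
then $\Compl^\gamma(\F^\kappa_\E(1),\X,K,\eps)>M$.
\end{theorem}

\begin{proof}
Let $L=\lfloor d/M\rfloor$, $n=ML$, and $\tau=2\sqrt{\ln(2MK/\gamma)}$. By~\eqref{eq:conditions} we have $d\ge M$, hence $n\ge d/2$ and $n^{1/q}\ge16\tau M^{3/2}$. We first work in $\ell_p^n$, viewed as the space of $M\times L$ matrices with entrywise norms.

Let $\bu_1,\dots,\bu_M$ be the standard basis of $\RR^M$ if $p\ge2$. If $p<2$, take an orthonormal basis whose entries are at most $\sqrt{2/M}$ in absolute value, such as the discrete cosine basis. Draw $\br^1,\dots,\br^M$ independently and uniformly from $\{\pm1\}^L$. With $c=hMn^{-1/p^*}$, set
\[
\bz^i=c\,\bu_i(\br^i)^\top,\qquad \sigma_i(\bx)=c\tau\|\bx^\top\bu_i\|_2,\qquad \bx^*=-n^{-1/p}\sum_{j\in[M]}\bu_j(\br^j)^\top.
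\]

\emph{Assumption (a).} We have $\|\bz^i\|_{p^*}=hM^{1/p}\|\bu_i\|_{p^*}\le1$ by the choice of $h$. Orthonormality gives $\innp{\bz^i,\bx^*}=-cn^{-1/p}L=-h$. If $p\ge2$, all entries of $\bx^*$ are $\pm n^{-1/p}$, so $\|\bx^*\|_p=1$. If $p<2$, then $\|\bx^*\|_p\le n^{1/p-1/2}\|\bx^*\|_2=1$.

\emph{Assumption (b).} Since $\innp{\bz^i,\bx}=c\innp{\br^i,\bx^\top\bu_i}$, Hoeffding's inequality bounds the probability by $2(\gamma/(2MK))^2<\gamma/(KM^2)$.

\emph{Assumption (c).} Use Cauchy--Schwarz with $\sum_i\|\bx^\top\bu_i\|_2^2=\|\bx\|_2^2$, and then $\|\bx\|_2\le n^{(1/2-1/p)_+}\|\bx\|_p$:
\[
\sum_i\sigma_i(\bx)\le c\tau\sqrt M\,\|\bx\|_2\le h\tau M^{3/2}n^{-1/q}\|\bx\|_p\le\frac h{16}\|\bx\|_p.
\]

Finally, let $P:\E\to\ell_p^n$ read the first $n$ coordinates, or the first $n$ diagonal entries in the Schatten case. This map has norm at most one; for matrices, this is because the diagonal part of $X$ is the average of $DXD$ over diagonal sign matrices $D$. Thus (a)--(c) hold in $\E$ for $\innp{\bz^i,P\,\cdot}$ and $\sigma_i\circ P$, with $\bx^*$ padded by zeros, and Theorem~\ref{thm:general} applies.
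\end{proof}

To read off the Main Theorem, let $(p,\kappa)\ne(\infty,0)$ and define $\rho$ by
\[
\frac1\rho=\kappa+\frac{1+\kappa}{\max\{2,p\}}.
\]
The first condition in~\eqref{eq:conditions} holds whenever $\eps\le M^{-1/\rho}/320$. For $\eps\le1/320$, take $M=\lfloor(320\eps)^{-\rho}\rfloor$. Then
\[
\Compl^\gamma(\F^\kappa_\E(1),\X,K,\eps)\ge(320\eps)^{-\rho}\qquad\text{as soon as}\qquad d\ge\big(2^{11}M^3\ln(2MK/\gamma)\big)^{q/2}.
\]
On the unit ball, known sequential methods use $O(\eps^{-\rho})$ queries, with constants depending only on $p$ and $\kappa$:
\begin{itemize}
\itemsep0em
\item mirror descent when $\kappa=0$ and $p<\infty$~\cite{NY};
\item the accelerated method of~\cite{NN} when $\kappa>0$ and $p<\infty$;
\item the conditional gradient method~\cite{FW} when $\kappa>0$ and $p=\infty$ (see~\cite{GN}).
\end{itemize}
The first two carry over to $\Sch_p$ by the uniform convexity estimates of~\cite{BCL}, and the third works in every norm. These upper bounds serve only to identify $\eps^{-\rho}$ as the sequential rate. When $p=\infty$ and $\kappa=0$ we have $h=1$, and~\eqref{eq:conditions} gives entry $(\ast)$ of Table~\ref{tab}.

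\section{Conclusion}\label{sec:conclusion}

One explicit function shows that, in high dimension, parallel queries save at most a constant factor in every setting of the Main Theorem. The argument has limits. The required dimension grows without bound as $p\to1$, so Theorem~\ref{thm:lp} says nothing about $p=1$, a case that also lies outside the Main Theorem of~\cite{DG}. It also never certifies more than about $d^{1/3}$ rounds. It would be interesting to know whether the one-sided maximum can be combined with the wall function of~\cite{BJLLS} to pass this threshold for smooth objectives.

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:proof}

\subsection{Smoothness of the Objective}

\begin{lemma}\label{lem:curv}
Let $a_0,\dots,a_t:\RR\to\RR$ be $C^2$ functions with $|a_i'|\le G$ and $0\le a_i''\le H$. Then $g=a_0\oplus\dots\oplus a_t$ is $C^2$, with $|g'|\le G$ and $0\le g''\le H+4G^2/\eta$.
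\end{lemma}

\begin{proof}
The function $\varphi$ is $C^2$, with
\[
\varphi'(s)=\frac{s_+^2}{\eta^2+s_+^2}\in[0,1],\qquad 0\le\varphi''(s)=\frac{2s_+}{\eta^2+s_+^2}\,(1-\varphi'(s))\le\frac{1-\varphi'(s)}\eta.
\]
We use induction on $t$, the case $t=0$ being trivial. Write $g=a_0\oplus b$, where $b=a_1\oplus\dots\oplus a_t$ satisfies the conclusion, and let $\theta=\varphi'(b-a_0)$. Then $g'=(1-\theta)a_0'+\theta b'$, so $|g'|\le G$. Moreover,
\[
0\le g''=(1-\theta)a_0''+\varphi''(b-a_0)\,(b'-a_0')^2+\theta b''\le(1-\theta)\Big(H+\frac{4G^2}\eta\Big)+\theta b''\le H+\frac{4G^2}\eta.\qedhere
\]
\end{proof}

Restrict the functions in~\eqref{eq:instance} to a line $s\mapsto\bx+s\bv$ with $\|\bv\|=1$. Since $w_i$ is the Euclidean norm of an affine map, $|w_i'|\le\sigma_i(\bv)$. Differentiating $w_i^2$ twice gives $w_iw_i''+(w_i')^2=\sigma_i(\bv)^2$, so $0\le w_i''\le\sigma_i(\bv)^2/\eta$. By (c), $\sum_i\sigma_i(\bv)\le1/16$. The lemma therefore applies with $G=9/8$ and $H=1/(128\eta)$, and yields
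\[
|f_t'|\le9/8,\qquad 0\le f_t''\le6/\eta=96M/h.
\]
Thus $f_t$ is convex and $9/8$-Lipschitz. Its Hessian is positive semidefinite, so Cauchy--Schwarz gives $|\nabla^2f_t[\bu,\bv]|\le96M/h$ for all unit vectors $\bu,\bv$. Hence
\[
\|\nabla f_t(\bx)-\nabla f_t(\by)\|_*\le\frac52\min\Big\{1,\frac{40M}h\|\bx-\by\|\Big\}\le\mu\|\bx-\by\|^\kappa,
\]
and $f_t/\mu\in\F^\kappa_\E(1)$ for every $t\in[M]$.

\subsection{Upper Bound on the Optimum}

By (a), (c), and $w_j\le\eta+\sigma_j$, for every $i\in[M]$ we have
\[
a_i(\bx^*)\le-h+2M\eta+2\sum_j\sigma_j(\bx^*)\le-h+\frac h8+\frac h8=a_0.
\]
By~\eqref{eq:sandwich}, $f_M(\bx^*)=a_0$ and $f_M\ge a_0$ everywhere. So $\min_\X f_M=-3h/4$.

\subsection{Lower Bound on the Algorithm's Output}

\begin{lemma}\label{lem:sim}
Let $\bz^1,\dots,\bz^M$ be independent, and let $w_1,\dots,w_M$ be any deterministic functions such that $\prob[|\innp{\bz^i,\bx}|\ge w_i(\bx)]<\gamma/(KM^2)$ for all $i$ and $\bx$. For $t\in[M]$, let $F_t$ be an objective determined by $\bz^1,\dots,\bz^t$ that agrees with $F_M$ near every point that is $t$-blind in the sense of~\eqref{eq:blind}. Then, with probability greater than $1-\gamma$, a given deterministic $K$-parallel algorithm run on $F_M$ queries only $M$-blind points in its first $M$ rounds.
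\end{lemma}

\begin{proof}
Simulate the algorithm, answering round $t$ with the oracle for $F_t$. The simulated queries of round $t$ depend only on $\bz^1,\dots,\bz^{t-1}$, so they are independent of each $\bz^i$ with $i\ge t$. There are at most $KM^2$ pairs of a query and such an index $i$. By the union bound, with probability greater than $1-\gamma$, for every $t$ all simulated queries of round $t$ are $t$-blind.

On this event, locality shows that each simulated answer is also the answer for $F_M$. By induction on the rounds, the simulated run is then the true run. Finally, every $t$-blind point is $M$-blind.
\end{proof}

We apply the lemma to $F_t=f_t/\mu$. Its probability assumption follows from (b), since $w_i>\sigma_i$. If $\bx$ is $t$-blind and $i>t$, then
\[
a_t(\bx)-a_i(\bx)\ge\big(w_t(\bx)+\innp{\bz^t,\bx}\big)+\big(w_i(\bx)-\innp{\bz^i,\bx}\big)>0.
\]
So $a_t\oplus\dots\oplus a_M=a_t$ at $\bx$, and $f_M(\bx)=f_t(\bx)$. The $t$-blind points form an open set, so the two functions agree near $\bx$, as required.

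At an $M$-blind point we have $a_M(\bx)>0$. Applying~\eqref{eq:sandwich} $M$ times gives
\[
f_M(\bx)\ge a_M(\bx)-2M\eta>-h/8.
\]

\subsection{Bounding the Optimality Gap}

With probability greater than $1-\gamma$, every point $\bx$ queried in the first $M$ rounds therefore satisfies
\[
\frac{f_M(\bx)-\min_\X f_M}\mu>\frac{5h}{8\mu}=\frac h4\Big(\frac h{40M}\Big)^\kappa\ge\eps.
\]
This proves Theorem~\ref{thm:general}.\hfill$\square$

\section{Recovering the Statements of Diakonikolas and Guzm\'an}\label{app:recover}

\subsection{The Explicit Bounds}\label{app:constants}

The Main Theorem of~\cite{DG} is made precise by their Theorems 3.3, 3.6, and 3.8. Each asserts $\Compl^\gamma\ge M_0$ for $\eps<1/2$ and a real number $M_0$. We may assume $M_0>1$. We may also assume $M_0K/\gamma\ge2$. Otherwise $K=1$, $\gamma>1/2$, and $M_0<2$, and the claim is only that one query does not suffice, which the objective $\pm x_1$ with a random sign shows.

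Let $M=\lfloor M_0\rfloor$ and $\Lambda=\ln(M_0K/\gamma)$, so that $\ln(2MK/\gamma)\le2\Lambda$. Theorem~\ref{thm:lp} gives $\Compl^\gamma\ge M+1>M_0$ once we check the bound on $\eps$ in~\eqref{eq:conditions} and $d^{2/q}\ge2^{12}M^3\Lambda$.

\begin{itemize}
\item For $\kappa=0$ and $1<p\le2$, their bound is $M_0=\min\{1/(200\eps^2),\ \eps d^{1/p^*}/(32\sqrt\Lambda)\}$. Hence $\eps\le(200M)^{-1/2}\le h/4$ and $d^{2/q}\ge2^{10}M^2\Lambda/\eps^2\ge2^{17}M^3\Lambda$.

\item For $\kappa=0$ and $p\ge2$, it is $M_0=\min\{(4\eps)^{-p},\ (\eps^2d/\Lambda)^{1/3}/8\}$. Hence $\eps\le h/4$ and $d\ge2^9M^3\Lambda/\eps^2\ge2^{13}M^3\Lambda$.

\item For $\kappa\in[0,1]$ and $p\ge2$, their bound can be rewritten as
\[
M_0=\min\Big\{M_1,\ \frac d{2^{13}\Lambda M_1^{2+2/p}}\Big\},\qquad M_1=\big(2^{3+4\kappa}\eps\min\{p,\ln d\}^\kappa\big)^{-\frac p{1+\kappa(1+p)}}.
\]
Hence $d\ge2^{13}M^3\Lambda$. In particular $\min\{p,\ln d\}\ge2$, and so $\eps\le\frac h8\big(\frac h{32M}\big)^\kappa\le\frac h4\big(\frac h{40M}\big)^\kappa$.
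\end{itemize}

\subsection{The Bound for Locally Smoothable Spaces}\label{app:abstract}

Theorem 2.2 of~\cite{DG} takes a smoothing operator as a hypothesis. It also follows from Lemma~\ref{lem:sim}. In this subsection $\eta$ and $\mu$ are free parameters, and any $\kappa\ge0$ is allowed, with the higher-order classes defined as in~\cite{DG}. We use only that dividing by $\mu$ maps $\F^\kappa_\E(\mu)$ into $\F^\kappa_\E(1)$.

\begin{theorem}
Let $\X\supseteq\B$, and let $\bz^1,\dots,\bz^M$ be independent with $\|\bz^i\|_*\le1$. Let $\eps,\alpha,\mu>0$, $0<\gamma<1/2$, and $\bar\delta=16\sqrt{\ln(MK/\gamma)/\alpha}$. Assume:
\begin{enumerate}
\itemsep0em
\item[(a)] for some $\eta\le\mu\eps/4$ and $0<r\le\bar\delta/8$, there is a map $\mathcal S:\F^0_\E(1)\to\F^\kappa_\E(\mu)$ with $\|\mathcal Sf-f\|_\infty\le\eta$, such that $f=g$ on $\bx+2r\B$ implies $\mathcal Sf=\mathcal Sg$ on $\bx+r\B$;
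\item[(b)] with probability at least $1-\gamma$, all convex combinations of the $\bz^i$ have dual norm greater than $4\mu\eps$;
\item[(c)] $\prob[\innp{\bz^i,\bx}\ge\delta]\le e^{-\alpha\delta^2}$ for all $i\in[M]$, $\bx\in\B$, and $\delta>0$;
\item[(d)] $M\bar\delta\le\mu\eps$.
\end{enumerate}
Then $\Compl^{2\gamma}(\F^\kappa_\E(1),\X,K,\eps)>M$.
\end{theorem}

\begin{proof}
By (b) and (d), $M\bar\delta\le\mu\eps<1/4$. Take every $w_i$ equal to $w(\bx)=\frac{\bar\delta}{10}\max\{1,\|\bx\|\}$. By (c),
\[
\prob[|\innp{\bz^i,\bx}|\ge w(\bx)]\le2(\gamma/(MK))^{2.56}<\gamma/(KM^2).
\]
The function $D=2w+\frac{11}{20}\bar\delta$ is convex, $\bar\delta/5$-Lipschitz, and equal to $3\bar\delta/4$ on $\B$. Set
\[
a_0=-\tfrac{13}4\mu\eps,\qquad a_i=\innp{\bz^i,\cdot}+(M-i+1)D,\qquad f_t=\tfrac{10}{21}\max_{0\le i\le t}a_i,\qquad F_t=\mathcal Sf_t/\mu.
\]
Each $a_i$ is $\frac{21}{20}$-Lipschitz, so $f_t\in\F^0_\E(1)$ and $F_t\in\F_\E^\kappa(1)$. If $\bx$ is $t$-blind, $\|\by-\bx\|\le2r\le\bar\delta/4$, and $i>t$, then
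\[
a_t(\by)-a_i(\by)\ge\innp{\bz^t-\bz^i,\by}+D(\by)\ge D(\bx)-2w(\bx)-\Big(2+\frac{\bar\delta}5\Big)\frac{\bar\delta}4>0.
\]
So $F_t=F_M$ near $\bx$ by (a). By Lemma~\ref{lem:sim}, with probability greater than $1-\gamma$ all queries of the first $M$ rounds are $M$-blind, and at such points $f_M>0$.

On the event in (b), separate the convex hull of the $\bz^i$ from the dual ball of radius $4\mu\eps$. This gives $\bx^*\in\B$ with $\innp{\bz^i,\bx^*}\le-4\mu\eps$ for all $i$. By (d), $a_i(\bx^*)\le a_0$, so $f_M(\bx^*)=\frac{10}{21}a_0<-\frac32\mu\eps$. Both events hold with probability greater than $1-2\gamma$. In that case each of these queries has optimality gap greater than $\frac32\eps-2\eta/\mu\ge\eps$ for $F_M$.
\end{proof}

\end{document}
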